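# The Critical Temperature of Non-rectangular Robust Entropy-regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust entropy-regularized Markov decision processes (ER-MDP) are tractable under rectangular uncertainty. Without rectangularity they are known to be hard, but the argument scales the rewards until the entropy is negligible. We ask how much entropy removes the hardness of policy optimization, and we give the exact answer for every discount factor $\gamma\ge0.96$. For rewards in $[0,1]$, the critical regularization coefficient is
$$\eta_c=\frac{1}{L\big((1-\gamma)/\gamma\big)}\sim\frac{1}{2(1-\gamma)^2},$$
where $L$ is the optimal function in Pinsker's inequality. At or above $\eta_c$, the problem reduces to a concave program, the minimax equality holds against a randomizing adversary, and any finite list of models can be handled in polynomial time. At every smaller positive coefficient, two transition kernels suffice to create a duality gap and to make approximation within an additive constant NP-hard. For an undiscounted horizon $H$, the threshold is asymptotic to $H^2/(2\pi^2)$.

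## 1 Introduction

This paper concerns the role of the temperature, that is, the coefficient $\eta$ of the entropy term, in robust ER-MDP whose uncertainty sets are not rectangular.

Mai and Jaillet [13] showed that, under $(s,a)$- or $(s)$-rectangularity, the robust ER-MDP keeps the contraction, duality and complexity properties of the unregularized model. Many natural uncertainty sets are not rectangular. The simplest is a short list of candidate models. For non-rectangular sets, [13, Section B.1] derives hardness by multiplying the rewards by a large factor, which amounts to sending $\eta$ to zero. This says nothing about a prescribed ratio of entropy to reward. Since entropy is concave, one may hope that enough of it can take the place of rectangularity. We ask whether it can, and at what temperature.

Returns vary by at most $1/(1-\gamma)$, so a natural guess is that a temperature of this order suffices. The guess is wrong by a full factor of the horizon, because the entropy term creates difficulty of its own. At a state visited mostly under one model, a good policy leans toward the actions which that model prefers. Another model that visits the state pays for the lost entropy and may gain nothing. The state becomes worse for the second model, which gives the policy a reason to lean harder at earlier states. This feedback either settles or grows without bound.

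Our main contribution is to show that the boundary between these two behaviors is the exact worst-case threshold for both computation and duality. Above it, every policy is dominated under all transition kernels at once by a clipped policy, and the objective is concave on the clipped policies. Below it, a gadget of constant size turns small rewards into arbitrarily large entropy costs, and these costs can encode Max-Cut. The negative results hold for all $\gamma>1/2$, and the positive results match them for $\gamma\ge0.96$.

**Related work:** Wiesemann et al. [18] proved that evaluating a policy over a non-rectangular polytope is NP-hard. For a finite list of models, evaluation is easy but optimization is not. Steimle et al. [16] prove hardness for a weighted average of models, and Li [12] proves it for randomized Markov policies against two kernels. Kitamura et al. [11] exhibit suboptimal strict local optima with two kernels. They also prove hardness within an additive constant at a fixed discount factor, with no bound on the number of kernels. These results concern unregularized policies. Kitamura et al. further note that regularizing the *adversary* can help, whereas our adversary is unpenalized. Grand-Clément and Petrik [6] use policy entropy to obtain convex formulations under rectangularity. Strong duality under static uncertainty is studied in [19]; the gap found here comes from the use of Markov policies, as in [13].

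That high temperature simplifies a game is a familiar idea from logit equilibria [14], and the scale $(1-\gamma)^{-2}$ appears in the improvement bound of [15]. Smoothness bounds for the return [1] do not settle our question, because the entropy at each state is weighted by an occupancy that depends on the policy and can be arbitrarily small. We are not aware of an earlier threshold in the policy temperature for this problem.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives applications, Section 5 discusses other uncertainty sets, and Section 6 concludes. The proofs are in the supplementary material. We write $\mathrm{kl}(x\|y)$ for the KL divergence between Bernoulli distributions, and $\mathrm{TV}$ for half the $\ell_1$ distance.

## 2 Problem description

An instance consists of finite sets $\mathcal S$ and $\mathcal A$ of states and actions, an initial distribution, rewards $r(a|s)\in[0,1]$, a reference policy $\mu$ with positive entries, and a nonempty set $\mathcal Q$ of transition kernels. Fix $\gamma\in(0,1)$ and $\eta>0$. For a Markov policy $\Pi=(\pi^0,\pi^1,\dots)$ and a sequence of kernels $\mathbf Q=(q^0,q^1,\dots)$, let
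$$F(\Pi,\mathbf Q)=\mathbb E_{\Pi,\mathbf Q}\sum_{t\ge0}\gamma^t\Big(r(a_t|s_t)-\eta\ln\frac{\pi^t(a_t|s_t)}{\mu(a_t|s_t)}\Big).$$
For uniform $\mu$, this is the entropy-regularized objective up to an additive constant. The robust problem is
$$\max_{\Pi\in\mathcal P}\ \inf_{\mathbf Q\in\mathcal U}F(\Pi,\mathbf Q).\tag{1}$$

The class $\mathcal P$ consists either of all randomized Markov policies or of the stationary ones. The adversary is either *dynamic*, so that $\mathcal U$ contains all sequences from $\mathcal Q$ as in [13], or *static*, so that $\mathcal U$ contains the constant sequences as in [18]. Unless stated otherwise, every result holds for all four combinations. In complexity statements all data are rational, and a policy is output as finitely many decision rules, the last of which is repeated.

We say that *mixed duality* holds if
$$\max_{\Pi\in\mathcal P}\inf_{\mathbf Q\in\mathcal U}F(\Pi,\mathbf Q)=\inf_\lambda\max_{\Pi\in\mathcal P}\mathbb E_{\mathbf Q\sim\lambda}F(\Pi,\mathbf Q),\tag{2}$$
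where $\lambda$ ranges over finitely supported distributions on $\mathcal U$. This is the counterpart, for general sets, of the perfect duality of [13]. The adversary must be allowed to randomize: if two kernels favor opposite actions at one state, knowing the kernel is useful at every temperature.

Throughout, we put
$$\rho=\frac{1-\gamma}{\gamma},\qquad\delta=\frac1\eta.$$
For $0\le\rho<1$ and $b\ge0$, define
$$L(\rho)=\min_{0\le x\le1-\rho}\mathrm{kl}(x+\rho\,\|\,x),\qquad\kappa(b)=\max_{0\le x\le1}\big\{\ln(1-x+xe^b)-xb\big\}.$$
The number $L(\rho)=2\rho^2+O(\rho^4)$ is the least KL divergence between two distributions at total variation distance $\rho$ [17, 5]. Its convex conjugate $\kappa$ also appears in differential privacy [3]. For $\gamma>1/2$, we define
$$\eta_c(\gamma)=\frac1{L(\rho)}=\frac{\gamma^2}{2(1-\gamma)^2}+O(1).$$

## 3 Theoretical Properties and Algorithms

We first give two structural properties that do not depend on the uncertainty set. We then state the results on the two sides of $\eta_c$.

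### 3.1 Theoretical Properties

Let $\nu_s(a)=\mu(a|s)e^{r(a|s)/\eta}$, and consider the polytope of distributions on $\mathcal A$
$$B_s(b)=\Big\{p:\ \frac{p_a}{\nu_s(a)}\le e^b\frac{p_{a'}}{\nu_s(a')}\ \text{ for all }a,a'\Big\}.$$
Let $\mathcal P(b)$ be the set of policies in $\mathcal P$ with $\pi^t_s\in B_s(b)$ for all $t$ and $s$.

**Theorem 3.1 (Clipping and concavity).** *Let $0<b\le1$.*

*(i) Suppose that*
$$\delta+\kappa(b)\le\rho b.\tag{3}$$
*Then for every $\Pi\in\mathcal P$ there is $\Pi^\flat\in\mathcal P(b)$ such that $F(\Pi^\flat,\mathbf Q)\ge F(\Pi,\mathbf Q)$ for every sequence of kernels $\mathbf Q$.*

*(ii) Suppose that*
$$\frac{\delta+\kappa(b)}{\rho}+\frac b{\sqrt\rho}\le1.\tag{4}$$
*Then $F(\cdot,\mathbf Q)$ is concave on $\mathcal P(b)$ for every $\mathbf Q$.*

The policy $\Pi^\flat$ is obtained by clipping the ratios $\pi/\nu$, in the manner of Huber's censored likelihood ratios [9].

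Condition (3) expresses self-consistency. In units of $\eta$, a policy in $\mathcal P(b)$ earns between $-\kappa(b)$ and $\delta$ per step. Its discounted continuation values therefore differ by at most $(\delta+\kappa(b))/\rho$. If this is at most $b$, no model has a reason to ask for larger ratios. Condition (3) has a solution $b\ge0$ exactly when $\delta\le\max_b\{\rho b-\kappa(b)\}=L(\rho)$, which explains the formula for $\eta_c$.

### 3.2 The Critical Temperature and Complexity Analysis

**Theorem 3.2 (At and above $\eta_c$).** *Fix $\gamma\in[0.96,1)$ and $\eta\ge\eta_c(\gamma)$.*

*(i) There is $b\le4.01\rho$ such that, for every instance, (1) has the same value as its restriction to $\mathcal P(b)$, and this restriction is a concave program. Mixed duality holds for every instance.*

*(ii) Suppose that $\mathcal Q$ is given as a finite list. Against a static adversary, an $\epsilon$-optimal policy can be computed in time polynomial in the input size and $\ln\epsilon^{-1}$. Against a dynamic adversary, it can be computed in time polynomial in the input size and $\epsilon^{-1}$, for each fixed $|\mathcal Q|$.*

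**Theorem 3.3 (Below $\eta_c$).** *Fix $\gamma\in(1/2,1)$ and $0<\eta<\eta_c(\gamma)$. There are constants $m$ and $\epsilon_0>0$ for which the following hold on instances with two kernels, $m$ actions, uniform $\mu$, and rewards in $\{0,1\}$ that depend only on the state.*

*(i) Finding an $\epsilon_0$-optimal policy for (1) is NP-hard.*

*(ii) Mixed duality fails on some instance.*

*Moreover, for each $\zeta\in(0,1)$ and all $\gamma$ close enough to $1$, one can take $m=2$ whenever $\eta\le(1-\zeta)\eta_c(\gamma)$.*

Thus, for $\gamma\ge0.96$, mixed duality holds for all instances if and only if $\eta\ge\eta_c(\gamma)$. Unless $\mathrm P=\mathrm{NP}$, the same condition decides whether the two-kernel problem has a polynomial-time approximation scheme.

The proof of Theorem 3.3 realizes the recursion $v\mapsto\delta+\gamma v+\kappa(\gamma v)$ inside an MDP. The two kernels take turns in determining the policy at a state and in paying its entropy cost. Below $\eta_c$ the recursion has no fixed point, so finitely many levels produce as large a cost as we wish. We then use this cost as the penalty for failing a two-step test.

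For $\gamma<0.96$ we do not determine the exact threshold. The proofs of duality and tractability apply whenever some $b$ satisfies (3) and $b(1+\rho^{-1/2})<1$. At $\gamma=0.9$, for example, the choice $b=0.249$ gives both for $\eta\ge51$, while Theorem 3.3 applies for $\eta\le40$.

## 4 Applications

**Policy updates with KL penalties.** With $\mu$ equal to the current policy, (1) is the KL-penalized replanning problem of [13, Section 4], and $1/\eta$ is its step size. For $\gamma\ge0.96$, our results identify $L(\rho)$ as the largest step size at which this update can always be solved efficiently over a finite list of models, unless $\mathrm P=\mathrm{NP}$.

A hard constraint on the probability ratios changes the order of this limit. If $\rho\le1$, then (4) holds with $b=\sqrt\rho/2$ as soon as $\eta\ge3/\rho$. The update restricted to $\mathcal P(b)$ is therefore concave at step sizes of order $1-\gamma$, whereas the penalty alone requires order $(1-\gamma)^2$.

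**Multi-model MDP.** The same computational threshold applies to maximizing a weighted average of $F$ over finitely many models, which is the regularized version of the problem in [16]. Indeed, Theorem 3.1 holds model by model, and the proof of Theorem 3.3 first establishes hardness for the average of two models.

**Finite horizons.** Consider Markov policies and the undiscounted sum over $t=0,\dots,H-1$. The relevant question is now whether the recursion blows up within $H$ steps. It is governed by a Riccati equation, whose solution is a tangent function.

**Theorem 4.1.** *Fix $\zeta\in(0,1)$ and any sufficiently large $H$. If $\eta\ge(1+\zeta)H^2/(2\pi^2)$, then mixed duality and the conclusions of Theorem 3.2(ii) hold. If $0<\eta\le(1-\zeta)H^2/(2\pi^2)$, then conclusions (i) and (ii) of Theorem 3.3 hold.*

## 5 Uncertainty Models

**Convex hulls.** If each $q^t$ is a convex combination of kernels in $\mathcal Q$, then $F(\Pi,\mathbf Q)$ is the expectation of $F$ over independent draws of these kernels. A dynamic adversary therefore gains nothing from the convex hull, and the dynamic case of Theorem 3.2(ii) covers polytopes with a fixed number of vertices.

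In our hard instances, the adversary also gains nothing by changing kernels over time. Hence Theorem 3.3 remains true, for either adversary, when $\mathcal Q$ is the line segment between the two kernels. Convexity of the uncertainty set does not move the threshold.

**General sets.** Theorem 3.2(i) makes no assumption on $\mathcal Q$. An algorithm still has to evaluate the inner infimum, which is NP-hard for a static adversary over a polytope given by inequalities [18]. No temperature removes this obstacle, since a model with one action has no entropy term. The temperature controls the difficulty of choosing the policy.

## 6 Conclusion

Enough entropy restores concavity and duality in non-rectangular robust MDP, and for $\gamma\ge0.96$ the amount needed is exactly $1/L((1-\gamma)/\gamma)$. This amount is quadratic in the effective horizon, so hardness persists at temperatures far above the range of the returns.

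Two questions remain open. The first is the exact threshold for smaller $\gamma$. The second concerns coarser approximation: our constant $\epsilon_0$ is independent of the instance size but can be extremely small, and modest accuracy may be achievable well below $\eta_c$.

# Supplementary Material

## A Proofs of Main Results

### A.1 Preliminaries

We work in units of $\eta$. Put $\bar r=r/\eta\in[0,\delta]$ and
$$c_s(p)=\langle p,\bar r_s\rangle-\mathrm{KL}(p\|\mu_s)=-\sum_ap_a\ln\frac{p_a}{\nu_s(a)}.$$
Then $J:=F/\eta=\mathbb E\sum_t\gamma^tc_{s_t}(\pi^t_{s_t})$. A distribution $p$ lies in $B_s(b)$ exactly when $p_a=\alpha\nu_s(a)e^{g_a}$ for some $\alpha>0$ and $g\in[0,b]^{\mathcal A}$.

The identity $\ln(1-x+xe^b)=\max_y\{yb-\mathrm{kl}(y\|x)\}$ gives $\kappa(b)=\sup_{0\le\rho<1}\{\rho b-L(\rho)\}$. The function $L$ is convex, nondecreasing and lower semicontinuous, so
$$L(\rho)=\sup_{b\ge0}\{\rho b-\kappa(b)\}.\tag{5}$$

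Carrying out the maximization that defines $\kappa$ gives, with $y=b/2$,
$$\kappa(b)=\ln\frac{\sinh y}{y}+y\coth y-1,\qquad\kappa'(b)=\frac b4\Big(1-\big(\coth y-1/y\big)^2\Big).$$
Since $0\le\coth y-1/y\le y/3$, we have
$$\frac b4\Big(1-\frac{b^2}{36}\Big)\le\kappa'(b)\le\frac b4.\tag{6}$$
In particular, $\kappa(b)\le b^2/8$ and $\kappa(b)=b^2/8+O(b^4)$.

**Lemma A.1.** *If $0\le b\le1$ and $p\in B_s(b)$, then $-\kappa(b)\le c_s(p)\le\delta$.*

**Proof.** The upper bound is immediate. For the lower bound, write $p\propto\mu_se^{\bar r+g}$ with $g\in[0,b]^{\mathcal A}$. Then $c_s(p)=\ln\mathbb E_{\mu_s}e^{\bar r+g}-\mathbb E_pg$.

Regard this expression as a function of $\bar r$, with $g$ fixed and $p$ varying accordingly. Its derivative in $\bar r_a$ is $p_a(1-g_a+\mathbb E_pg)\ge0$. It therefore suffices to treat $\bar r=0$.

In that case, put $h=b-g$ and write $\mathbb E_ph=xb$ with $x\in[0,1]$. Convexity of the exponential gives
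$$-c_s(p)=\ln\mathbb E_pe^h-\mathbb E_ph\le\ln(1-x+xe^b)-xb\le\kappa(b).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

**Clipping.** Given a state $s$ and a distribution $p$, define
$$p^\flat_a=\min\big\{\max\{p_a,\alpha\nu_s(a)\},\ \alpha e^b\nu_s(a)\big\}.$$
The sum of these numbers increases continuously from $0$ to $\infty$ with $\alpha$. Take the least $\alpha$ for which the sum is $1$.

Then $p^\flat_a=\alpha\nu_s(a)e^{g_a}$ with $g_a\in[0,b]$. Moreover, $g_a=b$ when $p_a>p_a^\flat$, and $g_a=0$ when $p_a<p_a^\flat$. Consequently,
$$c_s(p)-c_s(p^\flat)=-\mathrm{KL}(p\|p^\flat)-\langle p-p^\flat,g\rangle\le-b\,\mathrm{TV}(p,p^\flat).\tag{7}$$
Apply this map to each $\pi^t_s$ to obtain $\Pi^\flat$. The map preserves stationarity, so $\Pi^\flat\in\mathcal P(b)$.

Fix any $\mathbf Q$. Let $V_t(s)$ be the normalized value of $\Pi^\flat$ from state $s$ at time $t$, and let $W_t(s,a)=\gamma\sum_{s'}q^t(s'|s,a)V_{t+1}(s')$. By Lemma A.1 and (3), the numbers $W_t(s,a)$ lie in an interval of length $(\delta+\kappa(b))/\rho\le b$.

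Telescoping along trajectories of $\Pi$, as in the performance difference lemma [10], gives
$$J(\Pi,\mathbf Q)-J(\Pi^\flat,\mathbf Q)=\sum_t\gamma^t\,\mathbb E_{\Pi,\mathbf Q}\Big[c_{s_t}(p_t)-c_{s_t}(p_t^\flat)+\langle p_t-p_t^\flat,W_t(s_t,\cdot)\rangle\Big],$$
where $p_t=\pi^t_{s_t}$. The inner product is at most $b\,\mathrm{TV}(p_t,p_t^\flat)$. By (7), every term is nonpositive. This proves (i).

**Concavity.** Consider a segment in $\mathcal P(b)$, parametrized affinely by $\theta\in[0,1]$. Dots denote derivatives in $\theta$, and expectations are taken under the policy at $\theta$. Put
$$z_t=\frac{\dot\pi^t(a_t|s_t)}{\pi^t(a_t|s_t)},\qquad S_t=\sum_{i<t}z_i,\qquad Z_t=\sum_{i<t}z_i^2,\qquad N=\sum_t\gamma^t\,\mathbb Ez_t^2.$$
The $z_t$ are uniformly bounded martingale differences. Hence
$$\mathbb ES_t^2=\mathbb EZ_t,\qquad\sum_t\gamma^t\,\mathbb ES_t^2=N/\rho.\tag{8}$$

The probability $P$ of a history ending at $s_t$ is a product of factors that are affine in $\theta$. Thus $\dot P=PS_t$ and $\ddot P=P(S_t^2-Z_t)$. Write $c_t=c_{s_t}(\pi^t_{s_t})$. The differentiated series converge uniformly, and
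$$\ddot J=\sum_t\gamma^t\,\mathbb E\big[(S_t^2-Z_t)c_t+2S_t\dot c_t+\ddot c_t\big].$$

Since $S_t^2-Z_t$ has mean zero, we may subtract the midpoint of $[-\kappa(b),\delta]$ from $c_t$ in the first term. Lemma A.1 then gives
$$\mathbb E[(S_t^2-Z_t)c_t]\le\frac{\delta+\kappa(b)}2\,\mathbb E[S_t^2+Z_t]=(\delta+\kappa(b))\,\mathbb ES_t^2.$$

For the other two terms, write $\pi^t_{s_t}\propto\nu_{s_t}e^g$ with $g\in[0,b]^{\mathcal A}$. Direct differentiation gives
$$\dot c_t=-\mathbb E[z_t(g_{a_t}-b/2)\mid s_t],\qquad\ddot c_t=-\mathbb E[z_t^2\mid s_t].$$
In particular, $\mathbb E\dot c_t^2\le(b^2/4)\,\mathbb Ez_t^2$. By the Cauchy–Schwarz inequality and (8),
$$\ddot J\le N\Big(\frac{\delta+\kappa(b)}\rho+\frac b{\sqrt\rho}-1\Big)\le0.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.2

**Choice of $b$.** Here $\rho\le1/24$, so (6) gives $\kappa'(4.01\rho)>\rho$. Since $\kappa$ is convex and $\kappa'(0)=0$, the supremum in (5) is attained at some $b\in(0,4.01\rho)$.

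For this $b$, the assumption $\delta\le L(\rho)$ is exactly (3). The left side of (4) is then at most
$$b+b/\sqrt\rho\le4.01\big(1/24+1/\sqrt{24}\big)<0.99.$$
Both parts of Theorem 3.1 apply. An infimum of concave functions is concave, which gives the reduction to a concave program.

**Mixed duality.** By clipping, both maxima in (2) can be restricted to $\mathcal P(b)$. This set is convex, and it is compact in the product topology. On it, $\mathbb E_\lambda F$ is continuous and concave in $\Pi$, and it is affine in $\lambda$.

Fan's theorem [4] allows a maximum over a compact convex set and an infimum over a convex set to be interchanged, provided the function is upper semicontinuous and concave in the first variable and convex in the second. This gives (2).

**Algorithm.** Since (4) is strict, it also holds for some constant $\bar b\in(b,1]$. Round the numbers $\nu_s(a)$ and $e^{(b+\bar b)/2}$ to a sufficiently small constant relative error. The resulting ratio constraints define rational polytopes $\tilde B_s$ with $B_s(b)\subseteq\tilde B_s\subseteq B_s(\bar b)$. Restricting all decision rules to these polytopes preserves the optimum and gives a concave objective.

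First consider stationary policies and a static adversary. The objective is a minimum of $|\mathcal Q|$ functions, each of which can be evaluated to any precision in polynomial time by solving a linear system. It has a Lipschitz bound of polynomial bit length. Within its affine hull, $\tilde B_s$ contains a ball around the normalized rounded $\nu_s$ whose radius has polynomial bit length.

The truncated hypograph is therefore a convex body with known inner and outer balls and a polynomial-time weak membership oracle. Weak linear optimization over such a body takes time polynomial in the encoding length and $\ln\epsilon^{-1}$ [7, Section 4.3]. Moving the result slightly toward the center makes it feasible.

For the other cases, note that changing decision rules within $\mathcal P(\bar b)$, or changing kernels, from time $T$ onward changes $J$ by at most $\gamma^T(\delta+\kappa(\bar b))/(1-\gamma)$. Take $T=O(\ln\epsilon^{-1})$. For Markov policies, optimize the first $T$ decision rules and fix the rest at the center. For a dynamic adversary, keep only the $|\mathcal Q|^T$ sequences that equal a fixed kernel from time $T$ onward. The same method gives the stated running times. $\blacksquare$

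### A.4 Proof of Theorem 3.3

We now have $\delta>L(\rho)$. Normalized rewards will be $0$ or $\delta$. We use the *loss* $\delta/(1-\gamma)-J$, which is the expected discounted sum of the nonnegative terms $\delta-c_{s_t}(\pi^t_{s_t})$. The two kernels are denoted by $q_k$, for $k\in\{+1,-1\}$.

**A divergent recursion.** Set $v_0=\delta/(1-\gamma)$. Given $v_{j-1}$ and a number $\beta_j\in(0,1)$, let $K_j(x)=\mathrm{kl}(x\|\beta_j)$. Define $x_j^\circ$ and $v_j$ by
$$K_j'(x_j^\circ)+\gamma v_{j-1}=0,\qquad v_j=\delta+K_j(x_j^\circ)+\gamma v_{j-1}.\tag{9}$$

With $b=\gamma v_{j-1}$ and $x=x_j^\circ$, the first equation says that $\beta_j=xe^b/(1-x+xe^b)$. It follows that $K_j(x)=\ln(1-x+xe^b)-xb$. As $\beta_j$ ranges over $(0,1)$, so does $x$. A rational $\beta_j$ can therefore bring $K_j(x_j^\circ)$ arbitrarily close to $\kappa(b)$. By (5), we can choose it so that
$$v_j-v_{j-1}=\delta-\rho b+K_j(x_j^\circ)\ge\tfrac12\big(\delta-L(\rho)\big)>0.$$

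Fix $n\ge1$ with $v:=v_n\ge2400$. Let $m$ be an even common denominator of $\beta_1,\dots,\beta_n$. These constants depend only on $\gamma$ and $\eta$.

**The construction.** There is an absorbing state $\top$ with reward $\delta$, and an absorbing state $\bot$ with reward $0$. We also write $\bot$ as $(0,+1)$ or $(0,-1)$. The other states form four groups.

1. *Levels.* For $1\le j\le n$ and $k=\pm1$, there is a state $(j,k)$ with reward $0$. A fraction $\beta_j$ of its actions are called bad. Under $q_k$, a bad action at $(j,k)$ leads to $(j-1,-k)$, and any other action leads to $\top$. Under $q_k$, every action at $(j,-k)$ leads to $(j-1,-k)$.

2. *Entry paths.* For each $j$, there is a path of $n+2-j$ states with reward $\delta$, on which actions have no effect. Under $q_k$, its last state leads to $(j,k)$.

3. *A test.* This consists of two layers of states, specified below, which are visited at times $0$ and $1$. At each of them, half of the actions have sign $+1$ and half have sign $-1$. Under $q_k$, the test ends at time $2$, either in $\top$ (success) or in $(n,-k)$ (failure).

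4. *A guard.* There are states $o,o_{+1},o_{-1}$ with reward $0$, at which actions have no effect. Under $q_k$, the states $o$ and $o_k$ lead to $o_k$, while $o_{-k}$ leads to $\top$.

Let $\tau\in(0,1)$ be a small rational number. The initial distribution gives mass $\tau^j\gamma^{-(n+2-j)}$ to the start of entry path $j$, total mass $\tau^{n+1}$ to the first layer of the test, and the remaining mass $1-O(\tau)$ to $o$.

**Reduction to finitely many variables.** Suppose that a sequence of kernels starts with $q_k$ and first uses $q_{-k}$ at time $t\ge1$. Compare it with the constant sequence $q_k$, under any policy. The losses agree through time $t$.

Trajectories starting at $o$ then lose $\gamma^{t+1}\delta/(1-\gamma)$ less in reward. Their entropy costs can differ only through the decision rules at $o_k$ and $\top$. At these states, as at every state where actions have no effect, replacing the decision rule by the uniform one improves the objective under every sequence of kernels. We make this replacement from now on, so the entropy costs agree.

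The other trajectories have total mass $O(\tau)$ and lose at most $\gamma^{t+1}(\delta+\ln m)/(1-\gamma)$ more. For small $\tau$, switching therefore never helps the adversary. On both sides of (2), it suffices to consider the two constant sequences.

Likewise, we may take the policy to be uniform within each class of equivalent actions, since this preserves the transitions and increases the entropy. Each level state and each test state can be visited at only one time, so Markov policies have no advantage over stationary ones.

A policy is now described by the probabilities $x_j^k$ of a bad action at $(j,k)$, and by the mean signs $u$ of the actions at the test states. Under $q_k$, the loss from $(j,-k)$ is
$$\ell_0^k=v_0,\qquad\ell_j^k=\delta+K_j(x_j^{-k})+\gamma\ell_{j-1}^k.\tag{10}$$
Up to a common constant contributed by the guard, the total loss under $q_k$ is
$$\Lambda_k=\sum_{j=1}^n\tau^j\big[\delta+K_j(x_j^k)+\gamma x_j^k\ell_{j-1}^k\big]+\tau^{n+1}\big[h_k(u)+\gamma^2f_k(u)\,\ell_n^k\big].\tag{11}$$
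Here $h_k$ is the expected discounted loss inside the test, and $f_k$ is the probability of failure. Let $\bar\Lambda=(\Lambda_{+1}+\Lambda_{-1})/2$.

**Minimizers follow the recursion.** As a function of $x=x_j^k$ alone, (10) and (11) give
$$2\bar\Lambda=\tau^j\big[(1+\tau w_j^k)K_j(x)+\gamma x\,\ell_{j-1}^k\big]+\text{const},$$
where
$$w_j^k=\sum_{i=j+1}^n\tau^{i-j-1}\gamma^{i-j}x_i^{-k}+\tau^{n-j}\gamma^{n-j+2}f_{-k}(u)\in[0,n].$$
The derivative $K_j'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Every minimizer of $\bar\Lambda$ thus satisfies
$$(1+\tau w_j^k)K_j'(x_j^k)+\gamma\ell_{j-1}^k=0.\tag{12}$$

Compare (10) and (12) with (9). Induction on $j$ gives
$$x_j^k=x_j^\circ+O(\tau),\qquad\ell_j^k=v_j+O(\tau),\tag{13}$$
with constants that do not depend on the test. The same argument applies when the last term of (11) is deleted.

We take $\tau$ small enough that $|\ell_n^k-v|\le1$ at every minimizer, with or without that term. Let $C$ be the minimum of $\bar\Lambda$ without that term. Both $\tau$ and $C$ depend only on $\gamma$ and $\eta$.

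**Hardness.** We use a bilinear encoding of Max-Cut, as in [2]. Let $G$ be a loopless multigraph with an arbitrarily oriented edge set $E$. Let $\mathrm{mc}(G)\ge1/2$ be the largest fraction of edges in a cut.

All test states have reward $\delta$. The first layer consists of the vertices, with initial probabilities proportional to their degrees. The second layer consists of the pairs $(ij,y)$ with $ij\in E$ and $y=\pm1$.

After an action of sign $\sigma$ at a vertex, an incident edge $ij$ is drawn uniformly. Under $q_k$, the next state is $(ij,k\sigma)$ if the vertex is $i$, and $(ij,-k\sigma)$ if it is $j$. The test succeeds if the second action has sign $k$.

The edge is uniformly distributed. Given the edge, $y$ has probability $\frac12+yk(u_i-u_j)/4$. Hence
$$1-2f_k=\frac1{|E|}\sum_{ij\in E}\Big[\frac{k(u_{ij,+}+u_{ij,-})}2+\frac{(u_i-u_j)(u_{ij,+}-u_{ij,-})}4\Big].$$
Averaging over $k$ removes the first term. The rest is multilinear, so it is maximized at a vector of signs, and its maximum is $\mathrm{mc}(G)$. The least average failure probability is therefore $f^*=(1-\mathrm{mc}(G))/2\le1/4$. Also, $0\le h_k\le2\ln2$.

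At a minimizer of $\bar\Lambda$ we have $\ell_n^k\ge v-1$, so
$$\min\bar\Lambda\ge C+\tau^{n+1}\gamma^2(v-1)f^*.$$
Combining a vector $x$ that attains $C$ with a vector $u$ that attains $f^*$ gives
$$\min\bar\Lambda\le C+\tau^{n+1}\big(2\ln2+\gamma^2(v+1)f^*\big).$$
Together,
$$\big|\min\bar\Lambda-C-\tau^{n+1}\gamma^2vf^*\big|\le2\tau^{n+1}.$$

An estimate of $\min\bar\Lambda-C$ within $\tau^{n+1}$ thus determines $\mathrm{mc}(G)$ within $6/(\gamma^2v)\le0.01$. Since $\mathrm{mc}(G)\ge1/2$, this approximates the maximum cut value within a factor $0.96$. By [8], approximation within any fixed factor above $16/17$ is NP-hard.

To pass from the average to the worst case, take two disjoint copies of the instance with equal initial mass, and exchange the two kernels in the second copy. If $\Pi$ and $\Pi'$ are used in the two copies, the worst-case loss is
$$\max_k\tfrac12\big(\Lambda_k(\Pi)+\Lambda_{-k}(\Pi')\big)\ge\tfrac12\big(\bar\Lambda(\Pi)+\bar\Lambda(\Pi')\big)\ge\min\bar\Lambda.$$
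Equality holds when $\Pi=\Pi'$ minimizes $\bar\Lambda$.

The doubled instance has polynomial size. Given any policy for it, we can make the decision rules uniform where actions have no effect, which only improves the policy, and then evaluate it under the two constant sequences. A rational approximation of the constant $C$ can be built into the reduction. This proves (i) with $\epsilon_0=\eta\tau^{n+1}/3$.

**Failure of mixed duality.** We now use a single copy and a test with three states. It starts at $s^\circ$. Under $q_k$, an action of sign $k$ leads to $s'$, and any other action leads to $s''$. At $s'$ the actions of sign $k$ succeed, and at $s''$ all actions fail. The reward is $\delta$ at $s^\circ$ and $s'$, and it is $\vartheta\in\{0,\delta\}$ at $s''$.

Let $u,u'$ be the mean signs at $s^\circ,s'$, and let $I(u)=\mathrm{kl}(\frac{1+u}2\|\frac12)$. Then
$$h_k=I(u)+\gamma\frac{1+ku}2I(u')+\gamma\frac{1-ku}2(\delta-\vartheta),\qquad f_k=1-\frac{(1+ku)(1+ku')}4.$$
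Exchanging $x_j^{+1}$ with $x_j^{-1}$ for all $j$, and negating $(u,u')$, exchanges $\Lambda_{+1}$ and $\Lambda_{-1}$. We call this the mirror map.

We claim that, for small $\tau$, the function $\bar\Lambda$ has exactly two minimizers, which are mirror images with $u\ne0$.

When $\ell_n^{\pm1}=v$, the test part of $\bar\Lambda/\tau^{n+1}$ equals, up to a constant,
$$\Psi(u,u')=I(u)+\frac\gamma2I(u')-\frac{\gamma^2v}4uu'.$$
Its minimizers are interior and satisfy $u=\tanh(\gamma^2vu'/4)$ and $u'=\tanh(\gamma vu/2)$. The composition of these two maps is odd, bounded and strictly concave on $(0,\infty)$, and its slope at $0$ is $\gamma^3v^2/8>1$. It has one positive fixed point, and its slope there is less than $1$. The origin is not a minimizer, because $\Psi(1,1)<0$. Hence $\Psi$ has exactly two minimizers $\pm(u_*,u_*')$, and the bound on the slope shows that its Hessian is nonsingular at both.

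By (13), the minimizers of $\bar\Lambda$ approach the two points $(x^\circ,\pm(u_*,u'_*))$ as $\tau\to0$. They solve (12) together with $\tau^{-(n+1)}\nabla_{u,u'}\bar\Lambda=0$. This system extends smoothly to $\tau=0$. There its Jacobian is block triangular, with diagonal blocks $K_j''(x_j^\circ)>0$ and the Hessian of $\Psi$. By the implicit function theorem, the system has only one solution near each of the two points. The mirror map preserves $\bar\Lambda$ and exchanges the two neighborhoods, which proves the claim.

Changing $\vartheta$ from $\delta$ to $0$ adds a constant to $\bar\Lambda$, so it leaves the minimizers unchanged. It changes $\Lambda_{+1}-\Lambda_{-1}$ by $-\tau^{n+1}\gamma\delta u\ne0$. For at least one value of $\vartheta$, therefore, $\Lambda_{+1}\ne\Lambda_{-1}$ at one minimizer, and by symmetry at the other as well. By compactness,
$$\min_\Pi\max_k\Lambda_k>\min_\Pi\bar\Lambda.$$

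On the other hand, the function $\lambda\mapsto\min_\Pi\{\lambda\Lambda_{+1}+(1-\lambda)\Lambda_{-1}\}$ is concave and symmetric about $1/2$. Its maximum is thus $\min_\Pi\bar\Lambda$. The two sides of (2) differ, which proves (ii).

**Two actions.** Take every $\beta_j=1/2$. Then $K_j(x_j^\circ)=\kappa_2(\gamma v_{j-1})$, where $\kappa_2(b)=\mathrm{kl}(\frac1{1+e^b}\|\frac12)$ is increasing and asymptotic to $b^2/8$ at $0$.

Choose $b_0>0$ such that $\kappa_2(b)\ge(1-\zeta/2)b^2/8$ on $[0,b_0]$. On this interval, Pinsker's inequality $L(\rho)\ge2\rho^2$ gives
$$\rho b-\kappa_2(b)\le\frac{2\rho^2}{1-\zeta/2}<\frac{L(\rho)}{1-\zeta}\le\delta.$$
On $[b_0,2400]$, the left side is negative for small $\rho$. The increments $v_j-v_{j-1}$ are therefore bounded below by a positive constant until $v_j\ge2400$. The rest of the proof applies with $m=2$. $\blacksquare$

### A.5 Proof of Theorem 4.1

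Define $b_0=0$ and $b_{j+1}=b_j+\delta+\kappa(b_j)$.

**High temperature.** The function $y(t)=\sqrt{8\delta}\tan\big(t\sqrt{\delta/8}\big)$ solves $y'=\delta+y^2/8$. By assumption, $H\sqrt{\delta/8}\le\pi/(2\sqrt{1+\zeta})$. So $y$ is finite and increasing on $[0,H]$, and $y(H)=O(1/H)$. Since $y(j+1)\ge y(j)+\delta+y(j)^2/8$ and $\kappa(b)\le b^2/8$, induction gives $b_j\le y(j)$. In particular, $b_H=O(1/H)$.

Clip the decision rule at time $t$ to $B_s(b_{H-1-t})$. By Lemma A.1, the continuation values of the clipped policy after time $t$ lie in an interval of length
$$\sum_{j<H-1-t}\big(\delta+\kappa(b_j)\big)=b_{H-1-t}.$$
The clipping argument of Section A.2 therefore shows that every policy is dominated by one in $\mathcal P(b_H)$.

In the concavity argument, (8) is replaced by $\sum_{t<H}\mathbb ES_t^2\le HN$. Thus $J$ is concave on $\mathcal P(\bar b)$ whenever $H(\delta+\kappa(\bar b))+\bar b\sqrt H\le1$. For $\bar b=2b_H$, the left side is $O(H^{-1/2})$. Duality and the algorithm follow as in Section A.3, with $T=H$.

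**Low temperature.** We first show that $b_{H-2}>2400$ for large $H$. Each $b_j$ is nondecreasing in $\delta$, so we may assume that $\delta=a/H^2$ with $a=2\pi^2/(1-\zeta)$.

By (6), the sequence $Hb_j$ is a consistent Euler scheme, with step $1/H$, for $y'=a+y^2/8$ and $y(0)=0$. The solution blows up at time $\sqrt{1-\zeta}$. Hence, for any fixed $R$ and all large $H$, there is $j\le H\sqrt{1-\zeta}$ with $b_j\ge R/H$.

There is $c>0$ such that $\kappa(b)\ge cb^2$ on $[0,2400]$. As long as $0<b_j\le2400$, it follows that
$$\frac1{b_{j+1}}\le\frac1{b_j}-c',\qquad c'=\frac c{1+2400c}.$$
The sequence therefore exceeds $2400$ after at most $H/(c'R)+1$ further steps. Choosing $R$ with $1/(c'R)<1-\sqrt{1-\zeta}$ proves the assertion.

Now use the construction of Section A.4 with $\gamma=1$, $v_0=0$ and $n=H-2$. Level $1$ is visited at the last time, $H-1$. Rational choices of the $\beta_j$ bring $v_n$ arbitrarily close to $b_n$, so we may assume that $v_n\ge2400$.

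A first switch of kernels at time $t$ lowers the loss of the guard by $(H-1-t)\delta$. It raises the loss of the remaining mass, which is $O(\tau)$, by at most $(H-1-t)(\delta+\ln m)$ per unit of mass. Switching is again useless for small $\tau$. Equations (10)–(13) hold as written, and so do the proofs of hardness and of the duality gap. $\blacksquare$
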